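# Local Search for Structured Sparse Regression with Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In many regression problems the selected features must satisfy quotas, degree bounds or exclusion rules. We determine which constraints permit a residual approximation when they are enforced exactly, and at what price.

Suppose the support must be independent in $p$ matroids, the columns of $A$ have norm at most one, and $w$ is any vector. We compute in polynomial time a feasible $x$ with
$$\|Ax-b\|^2\le\|Ay-b\|^2+2p\,\|y-w\|^2+\varepsilon\qquad\text{for every feasible }y.$$
The constant $2p$ is optimal for every $p$ unless $\mathrm P=\mathrm{NP}$. We also show that the best achievable fraction of the optimal $R^2$ is $\Theta(\gamma/p)$ when the least sparse eigenvalue $\gamma$ is at most $1/2$. Earlier guarantees were quadratic in $\gamma$.

For general constraints we prove a dichotomy. Unless $\mathrm P=\mathrm{NP}$, a class closed under direct sums admits a constant-factor approximation on designs with least singular value bounded below if and only if its extendibility is bounded. In that case a sampled local search achieves such an approximation in nearly linear time. Finally, we identify the exact approximation threshold of every fixed blockwise sparsity pattern.

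## 1 Introduction

A budget on the number of features is often only one of the requirements on a linear predictor. Features may have to be spread over categories, form a graph of bounded degree, or avoid listed conflicts (Baraniuk et al., 2010; Fujii, 2020; Thiery & Ward, 2022). We study all such requirements in one formulation.

**Structured Sparse Regression Problem.** A *model* is a family $\mathcal F\subseteq2^{[d]}$ that contains all singletons and is closed under taking subsets. A vector is *feasible* if its support lies in $\mathcal F$. Given $A\in\mathbb R^{n\times d}$ with columns of norm at most one and $b\in\mathbb R^n$, minimize $f(x)=\|Ax-b\|^2$ over feasible $x$. We write $\mathrm{OPT}$ for the minimum and $k$ for the largest size of a set in $\mathcal F$. All approximation factors refer to the *squared* residual.

Even for a cardinality constraint, deciding whether $\mathrm{OPT}=0$ is NP-hard (Natarajan, 1995), so any approximation factor must depend on the instance. For this constraint, Anonymous (2027) gives a fast ridge-based local search that competes with $f(y)+48\|y\|^2$ for every $k$-sparse $y$. This yields a factor $O(1/\rho^2)$, where $\rho$ is the response-orthogonal regularity, and that order is shown to be optimal. The paper leaves the extension to structured models open.

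For structured models, the closest results concern the *gain* $\|b\|^2-f(x)$, which is proportional to $R^2$. Chen et al. (2018) and Thiery & Ward (2022) treat one matroid, and Fujii (2020) treats $p$ matroids. Their guarantees decay at least quadratically with the least sparse eigenvalue, and they give no multiplicative bound on the residual.

The main obstacle is the interaction between constraints. One insertion can evict $p$ features, and the resulting errors add coherently when the evicted columns are correlated. Repairing the constraints one at a time appears to multiply the losses, because each repair enlarges the coefficients that the next one may remove. We show that a suitable repair makes the losses add.

### 1.1 Our Contributions

Our algorithms prove *anchored* bounds
$$f(x)\le f(y)+C\|y-w\|^2\quad\text{for every feasible }y,\tag{1}$$
up to a chosen accuracy. The anchor $w$ is an input and need not be feasible.

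The choice $w=0$ gives factors in terms of $\rho$, and gain fractions in terms of the least sparse eigenvalue $\gamma$. The unconstrained least-squares anchor gives factors in terms of $\sigma\le\sigma_{\min}(A)$, independently of the response. Table 1 lists the resulting bounds.

- **A sharp constant for $p$ matroids.** Inequality (1) is achievable with $C=2p$ on every design, and every smaller constant is NP-hard (Theorem 3.4 and Corollary 3.9).
- **A dichotomy for all models.** Bounded extendibility gives a constant factor in nearly linear time. Unbounded extendibility makes every constant factor NP-hard, for every fixed $\sigma<1$ (Theorem 3.6 and Corollary 3.9).
- **The exact threshold of every pattern.** When one fixed model is imposed on each block of features, the threshold equals an explicit ratio of variances. Among nontrivial patterns, its smallest possible value $2/\sigma^2-1$ is attained exactly by matroids (Theorem 3.8 and Corollary 3.9).

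**Table 1.** Guarantees and NP-hardness bounds, up to arbitrarily small relative error. The earlier gain bounds assume unit columns and use the least $2k$-sparse eigenvalue, which is at most our $\gamma$. For $p=1$, our gain bound exceeds the listed bound of Thiery and Ward when $\gamma<1/2$.

| Method | Model | Factor in $\rho$ | Factor in $\sigma$ | Gain fraction |
|---|---|---|---|---|
| Anonymous (2027) | cardinality | $O(1/\rho^2)$ | – | – |
| Thiery & Ward (2022) | one matroid | – | – | $\gamma^2/(1+\gamma^2)$ |
| Fujii (2020) | $p$ matroids | – | – | order $\gamma^2/p$ at best |
| **Algorithm 1** | $p$ matroids | $1+2p/\rho^2$ | $2p/\sigma^2-p$ | $\gamma/(\gamma+2p)$ |
| **Hardness** | $p$ matroids | $p/\rho^2-p+1$ | $2p/\sigma^2-2p+1$ | $\gamma/(\gamma+p(1-\gamma))$ |
| **Algorithm 2** | $p$-extendible | $O(p^5/\rho^2)$ | $O(p^5/\sigma^2)$ | – |

**Remark 1.1.** Only the bounds in $\sigma$ require $n\ge d$. Inequality (1) allows dependent columns. It converts any preliminary estimate $w$ into an exactly feasible predictor, whose excess loss over a feasible $y$ is controlled by the Euclidean error $\|y-w\|$.

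### 1.2 Other Related Work

Our relaxation is a perspective relaxation (Pilanci et al., 2015). For a cardinality constraint it uses the squared $k$-support norm (Argyriou et al., 2012). Yi & Li (2026) apply pipage rounding to coefficients while keeping that norm fixed, and obtain rank-dependent guarantees for sparse ridge regression. The corresponding random rounding is variance-optimal sampling (Cohen et al., 2009).

We use the principal partition of Fujishige (1980), the pipage rounding of Calinescu et al. (2011), and potentials that are concave along swaps, as in Harvey & Olver (2014). Our penalty is a sum of quadratic envelopes in the sense of Carlsson (2019). For pairwise conflicts it reduces to the form of Motzkin & Straus (1965). The new ingredient is that the penalty of each matroid is concave along the rounding moves of every other matroid.

Extendible systems were introduced by Mestre (2006). Chatziafratis et al. (2017) analyze local search on them for linear objectives, and our charging argument loses the same factor $p^2$. Model-based compressive sensing assumes restricted isometry (Baraniuk et al., 2010; Hegde et al., 2015), which we do not. Lin et al. (2026) prove conditional lower bounds on how far a cardinality budget must be relaxed. Theorem 3.8 turns a relaxation gap into hardness in the spirit of Raghavendra (2008), but needs only ordinary Label Cover.

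## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_G^2=x^\top Gx$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. We write $x(S)=\sum_{i\in S}x_i$, $\bar S=[d]\setminus S$ and $S+h=S\cup\{h\}$. Inputs and $\sigma^2$ are rational. Models and matroids are given by membership oracles.

Let $P_b^\perp$ be the projection onto $b^\perp$. Define
$$\rho=\min_S\sigma_{\min}(P_b^\perp A_S),\qquad \gamma=\min_S\sigma_{\min}(A_S)^2.$$
Both minima range over nonempty $S\in\mathcal F$. The first is restricted to sets of linearly independent columns, as in Anonymous (2027).

A *$p$-matchoid* is given by matroids $\mathcal M_j$ on sets $E_j\subseteq[d]$, where each feature lies in at most $p$ of the $E_j$. A set $S$ is feasible if $S\cap E_j$ is independent in $\mathcal M_j$ for all $j$. Intersections of $p$ matroids are a special case.

A model is *$p$-extendible* if, whenever $I\subseteq S\in\mathcal F$, $h\notin S$ and $I+h\in\mathcal F$, some $Z\subseteq S\setminus I$ with $|Z|\le p$ satisfies $(S\setminus Z)+h\in\mathcal F$. The least such $p$ is its *extendibility*. The $1$-extendible models are exactly the matroids (Mestre, 2006).

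A *direct sum* imposes separate models on disjoint blocks of features. A *minor* of $\mathcal F$ is a model $\{S\subseteq W:J\cup S\in\mathcal F\}$ with $J\cap W=\emptyset$. The model $\mathcal K_{s,t}$ has two disjoint groups of sizes $s$ and $t$, and a set is feasible if it lies within one group.

A problem has *threshold* $\alpha$ if every factor above $\alpha$ is achievable in deterministic polynomial time and every factor in $[1,\alpha)$ is NP-hard.

## 3 Local Search for Structured Sparse Regression

Proofs for the algorithms appear in Appendix A, and proofs of the lower bounds in Appendix B.

### 3.1 Algorithm Overview

Algorithm 1 attaches a penalty to each matroid. The total penalty $\Delta$ vanishes on feasible vectors and becomes convex after adding $p\|x\|^2$. An anchored ridge term therefore gives a convex problem whose value is at most the right side of (1).

The algorithm then drops the ridge term and transfers magnitude between pairs of coefficients. The penalized loss is concave along each transfer, so one of the two directions does not increase it. Coefficients that reach zero stay there, so a repaired constraint is never violated again.

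> **Algorithm 1: Coefficient-Exchange Local Search**
>
> **Input:** $A,b,w$, a $p$-matchoid, $\varepsilon>0$, and $\sigma\in[0,1)$ with $A^\top A\succeq\sigma^2I$.
>
> 1. Set $\beta=2-\sigma^2$, $C=p\beta-\sigma^2$ and $F=f+\beta\Delta$.
> 2. Find $x$ minimizing $F(x)+C\|x-w\|^2$ to within $\varepsilon$. Flip column signs so that $x\ge0$.
> 3. For each matroid $\mathcal M_j$ in turn:
>    - Write $x_i=\theta_iz_i$ on $\operatorname{supp}(x)\cap E_j$, as in Lemma A.1.
>    - Keep $\theta$ fixed and pipage-round $z$ in the matroid $\mathcal M'$ of that lemma, always choosing the endpoint with smaller $F$.
> 4. Undo the sign flips and return $x$.

### 3.2 Coefficient Exchanges and Residual Approximation

**Definition 3.1.** For a loopless matroid $\mathcal M$ on $E$ with independence polytope $P(\mathcal M)$, let
$$N_{\mathcal M}(x)=\min_{z\in P(\mathcal M)}\sum_{i\in E}\frac{x_i^2}{z_i},\qquad \Delta_{\mathcal M}(x)=N_{\mathcal M}(x)-\|x_E\|^2,$$
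with $0/0=0$. For a matchoid, let $\Delta=\sum_j\Delta_{\mathcal M_j}$.

The function $N_{\mathcal M}$ is finite, and it is convex because $x_i^2/z_i$ is jointly convex. The penalty $\Delta_{\mathcal M}$ is nonnegative and vanishes when $x_E$ has independent support. The next lemma is the key property.

**Lemma 3.2.** *The penalty $\Delta_{\mathcal M}$ is concave on every segment in $\mathbb R^d_{\ge0}$ that is parallel to some $e_i-e_h$.*

The pair $i,h$ is arbitrary. In particular, it may be dictated by a different matroid.

**Lemma 3.3.** *From any $x$, the sign flips and Step 3 compute in polynomial time a feasible $\hat x$ with $f(\hat x)\le f(x)+\beta\Delta(x)$. If the endpoints are instead chosen at random so as to preserve the mean, the output $X$ is feasible and satisfies*
$$\mathbb EX=x,\qquad \mathbb E\|A(X-x)\|^2\le\beta\Delta(x).$$

**Theorem 3.4.** *For every $p$-matchoid, Algorithm 1 runs in time polynomial in the input length and $\log(1/\varepsilon)$. Its output $\hat x$ is feasible, and every feasible $y$ satisfies*
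$$f(\hat x)\le f(y)+\big(2p-(p+1)\sigma^2\big)\|y-w\|^2+\varepsilon.$$
*In particular, $\sigma=0$ gives the constant $2p$ for every design.*

**Corollary 3.5.** *For $p$-matchoids, the following are achievable in polynomial time, up to arbitrarily small relative error:*

1. *the factor $1+2p/\rho^2$, when $\rho>0$;*
2. *the factor $p(2/\sigma^2-1)$, when $\sigma>0$;*
3. *a fraction $\gamma/(\gamma+2p)$ of the optimal gain.*

### 3.3 Sampled Exchanges for Extendible Models

Algorithm 1 needs the individual matroids and a convex solver. Algorithm 2 needs only an oracle for $\mathcal F$. Like the method of Anonymous (2027), it samples candidates and uses a ridge energy. We add a reward for covering large entries of the anchor.

Let $p\ge1$, $\lambda=p+1$ and $\mu=288\lambda p^4$. For a state $(S,x)$ with $\operatorname{supp}(x)\subseteq S\in\mathcal F$, define
$$\Phi(x)=f(x)+\lambda\|x-w\|^2,\qquad \Psi(S,x)=\Phi(x)+\mu\|w_{\bar S}\|^2,\qquad g=-\tfrac12\nabla\Phi(x).$$
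The *priority* of $q\in S$ is $c_q=3\lambda x_q^2+\mu w_q^2$. To *refresh* $Z\subseteq S$ is to add $g_Z/(2\lambda)$ to $x$.

> **Algorithm 2: Anchored Sampled Local Search**
>
> 1. Build $S$ greedily in decreasing order of $|w_i|$, and set $x=w_S$.
> 2. For $\lceil48p^2d\ln(2k)\rceil+\lceil64p^2d/\varepsilon\rceil$ rounds, draw $h\in[d]$ uniformly.
>    - If $h\in S$, refresh $\{h\}$.
>    - Otherwise extend $\{h\}$ greedily by the elements of $S$ in decreasing priority, and let $Z_h$ be the rejected set. Either refresh $Z_h$ or move to $\big((S\setminus Z_h)+h,\ x-x_{Z_h}+g_he_h/(2\lambda)\big)$, whichever gives smaller $\Psi$.
> 3. Return the visited $x$ with smallest $f(x)$.

**Theorem 3.6.** *Let $\mathcal F$ be $p$-extendible and $\varepsilon\in(0,1]$. Algorithm 2 returns a feasible $\hat x$ such that every feasible $y$ satisfies*
$$\mathbb Ef(\hat x)\le(1+\varepsilon)\big(f(y)+98p^5\|y-w\|^2\big).$$
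*It uses $\tilde O(p^3nd/\varepsilon)$ arithmetic operations and $\tilde O(p^3d/\varepsilon)$ oracle queries. Choosing in each round the $h$ that decreases $\Psi$ most gives the same bound deterministically, with $d$ times as much work.*

### 3.4 Hardness of Approximation

**Definition 3.7.** Let $\mathcal H\ne2^{[m]}$ be a model on $[m]$. For $G\succ0$, let
$$V_G(x)=\inf\mathbb E\|X-x\|_G^2,$$
where $X$ ranges over random feasible vectors with finitely many values and mean $x$. The *variance ratio* of $\mathcal H$ is
$$\alpha_\sigma(\mathcal H)=\sup\Big\{\frac{V_G(x)}{\sigma^2V_I(x)}:\ x\text{ infeasible},\ G\succeq\sigma^2I,\ G_{ii}\le1\text{ for all }i\Big\}.$$

Since $\sigma^2I\preceq G\preceq mI$, we have $1\le\alpha_\sigma(\mathcal H)\le m/\sigma^2$.

**Theorem 3.8.** *Fix $\mathcal H\neq 2^{[m]}$ and $\sigma\in(0,1)$. On direct sums of copies of $\mathcal H$ and designs with $\sigma_{\min}(A)\ge\sigma$, the approximation threshold is exactly $\alpha_\sigma(\mathcal H)$. Moreover, if $\mathcal H$ has a $\mathcal K_{s,t}$ minor, then*
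$$\alpha_\sigma(\mathcal H)\ge1+2\sqrt{st}\,(\sigma^{-2}-1).\tag{2}$$

**Corollary 3.9.**

1. *(Optimal constant.) Fix $p\ge1$ and $C<2p$. Achieving (1) for intersections of $p$ partition matroids is NP-hard, even if $f(y)$ is multiplied by an arbitrary constant.*
2. *(Dichotomy.) Assume $\mathrm P\ne\mathrm{NP}$ and fix $\sigma\in(0,1)$. A class of models closed under direct sums admits a polynomial-time constant-factor approximation for $\sigma_{\min}(A)\ge\sigma$ if and only if its extendibility is bounded.*
3. *(Matroids.) Every $\mathcal H\ne2^{[m]}$ has $\alpha_\sigma(\mathcal H)\ge2/\sigma^2-1$, with equality if and only if $\mathcal H$ is a matroid.*

A variant of the reduction handles the other two parameters.

**Theorem 3.10.** *Fix $s,t\ge1$ and $\sigma\in(0,1)$, and let $\alpha=1+\sqrt{st}(\sigma^{-2}-1)$. On direct sums of copies of $\mathcal K_{s,t}$ and $1$-sparsity constraints, the following are NP-hard:*

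1. *achieving a factor below $\alpha$ when $\rho\ge\sigma$;*
2. *achieving a gain fraction above $1/\alpha$ when $\gamma\ge\sigma^2$.*

Taking $s=t=p$ gives the remaining hardness entries of Table 1. Taking $s=1$ extends the dichotomy to the parameter $\rho$, for classes that are also closed under minors and contain the $1$-sparsity constraints.

## 4 Conclusion

Extendibility decides whether exact structure is compatible with a constant-factor residual approximation. For $p$ matroids the optimal anchored constant is $2p$, and for each fixed pattern the threshold is its variance ratio.

Two quantitative gaps remain. Our upper and lower bounds in $\rho$ and $\gamma$ differ by a factor tending to two as these parameters tend to zero. For general $p$-extendible models, we place the best anchored constant only between $2p$ and $O(p^5)$.

## A Omitted Proofs for the Algorithms

We use two standard tools.

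- **Optimization** (Grötschel et al., 1988). Submodular functions can be minimized in polynomial time. A convex function on $\mathbb R^d$ that can be evaluated to any accuracy in polynomial time can be minimized over a given ball to within $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.
- **Pipage rounding** (Calinescu et al., 2011). Given a point of a matroid base polytope, a polynomial-time procedure repeatedly supplies a segment of the polytope that contains the current point and is parallel to some $e_i-e_h$. The point moves to an endpoint. Whichever endpoints are chosen, it reaches a vertex in polynomially many steps.

### A.1 The matroid penalty

**Lemma A.1.** *Let $\mathcal M$ be a loopless matroid on $E$, let $x\ge0$, and let $W=\operatorname{supp}(x)\cap E$. One can compute in polynomial time a partition of $W$ into sets $B_\ell$ and matroids $\mathcal M^{(\ell)}$ on $B_\ell$ of ranks $r_\ell\ge1$ with the following properties. Put $\mathcal M'=\bigoplus_\ell\mathcal M^{(\ell)}$, and put $\theta_i=x(B_\ell)/r_\ell$ for $i\in B_\ell$.*

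1. *Independent sets of $\mathcal M'$ are independent in $\mathcal M$.*
2. *The vector $z=(x_i/\theta_i)_{i\in W}$ lies in the base polytope of $\mathcal M'$.*
3. *For every $z'$ in that polytope, the vector $x'=(\theta_iz'_i)_{i\in W}$ satisfies*
$$N_{\mathcal M}(x')=\sum_\ell\frac{x(B_\ell)^2}{r_\ell}.\tag{3}$$

*Proof.* We construct the principal partition. Let $r$ be the rank function, and let $t_1$ be the maximum of $x(B)/r(B)$ over nonempty $B\subseteq W$. The maximizers are zeros of the nonnegative submodular function $t_1r(B)-x(B)$, so their union $B_1$ is a maximizer. It spans no other element of $W$, since adding such an element would increase the ratio.

Let $\mathcal M^{(1)}=\mathcal M|B_1$, and repeat in the loopless matroid $(\mathcal M|W)/B_1$. Maximality of the chosen sets gives $t_1>t_2>\cdots$. These sets can be found by parametric submodular minimization.

Property 1 follows from the definition of contraction. For Property 2, the sum of $x/t_\ell$ over any subset of $B_\ell$ is at most its rank in $\mathcal M^{(\ell)}$, with equality on $B_\ell$.

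For Property 3, write $K=\sum_\ell t_\ell^2r_\ell=\sum_i\theta_i^2z'_i$. Using $z'$ in Definition 3.1 gives $N_{\mathcal M}(x')\le K$. Conversely, every $u\in P(\mathcal M)$ satisfies
$$u(B_1\cup\dots\cup B_\ell)\le r_1+\dots+r_\ell.$$
Since the $t_\ell$ decrease, summation by parts gives $\sum_{i\in W}\theta_i^2u_i\le K$. Hence
$$\sum_{i\in W}\frac{(x'_i)^2}{u_i}\ge\sum_{i\in W}\big(2\theta_ix'_i-\theta_i^2u_i\big)\ge2K-K.\qquad\square$$

*Proof of Lemma 3.2.* Let $v=e_i-e_h$, and parametrize the segment as $x+tv$. The function $\varphi(t)=N_{\mathcal M}(x+tv)$ is convex and continuous.

At an interior point $t_0$, coordinates $i$ and $h$ are positive. A minimizer $z$ in Definition 3.1 is therefore positive on $\{i,h\}\cap E$. Keeping this $z$ fixed gives a quadratic polynomial that bounds $\varphi$ from above and equals it at $t_0$. A convex function with such an upper bound is differentiable at $t_0$.

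By (3), at every $t$ the value $\varphi(t)$ agrees with one of the finitely many polynomials
$$\sum_\ell\frac{\big(x(B_\ell)+t\,v(B_\ell)\big)^2}{r_\ell},$$
where the $B_\ell\subseteq E$ are disjoint and $r_\ell\in[d]$. Distinct polynomials meet at finitely many points. By continuity, $\varphi$ equals a single polynomial between consecutive meeting points.

If one $B_\ell$ contains both $i$ and $h$, the coefficient of $t^2$ is zero. Otherwise it is at most $|\{i,h\}\cap E|=\|v_E\|^2$, because $r_\ell\ge1$. Thus $\varphi(t)-\|(x+tv)_E\|^2$ is concave on each piece. It is also differentiable where the pieces meet, so it is concave. $\square$

### A.2 Residual approximation for matchoids

*Proof of Lemma 3.3.* Sign flips preserve $\Delta$ and the assumptions on $A$, so assume $x\ge0$. For columns $a_i,a_h$ and $v=e_i-e_h$,
$$\|Av\|^2=2\|a_i\|^2+2\|a_h\|^2-\|a_i+a_h\|^2\le4-2\sigma^2=\beta\|v\|^2.$$

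Consider a pipage segment of positive length in the phase for $\mathcal M_j$. Each sum $z(B_\ell)$ is constant on the base polytope of $\mathcal M'$. The two moving coordinates therefore lie in the same $B_\ell$ and have $\theta_i=\theta_h$. So $x$ also moves parallel to $v$, within the nonnegative orthant. Write
$$F=\big(f-\beta\|x_{E_j}\|^2\big)+\beta N_{\mathcal M_j}+\beta\sum_{j'\ne j}\Delta_{\mathcal M_{j'}}.$$
On the segment, the first term is concave by the preceding inequality. The second is constant by (3), and the third is concave by Lemma 3.2. Hence the better endpoint does not increase $F$. A mean-preserving random endpoint does not increase its expectation.

At the end of the phase, $\operatorname{supp}(x)\cap E_j$ is a base of $\mathcal M'$ and so is independent in $\mathcal M_j$. Later phases only shrink the support. The output is therefore feasible, and $f(\hat x)=F(\hat x)\le F(x)$. In the random version,
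$$f(x)+\mathbb E\|A(X-x)\|^2=\mathbb Ef(X)\le f(x)+\beta\Delta(x).$$

Each phase preserves $\|x\|_1$ and multiplies a common denominator of $x$ by at most $d!$. All bit lengths therefore remain polynomial. $\square$

*Proof of Theorem 3.4.* Let feature $i$ belong to $p_i\le p$ of the sets $E_j$. Up to an affine function, the objective of Step 2 is
$$\big(f(x)-\sigma^2\|x\|^2\big)+\beta\sum_jN_{\mathcal M_j}(x)+\beta\sum_i(p-p_i)x_i^2.$$
It is convex, and Lemma A.1 applied to $|x|$ evaluates it in polynomial time.

Let $y^\circ$ minimize $f(y)+C\|y-w\|^2$ over feasible $y$. Since $C>0$, comparison with zero gives $\|y^\circ-w\|^2\le\|w\|^2+\|b\|^2/C$. Perform Step 2 over a ball containing all such points. Lemma 3.3 and $\Delta(y^\circ)=0$ give
$$f(\hat x)\le F(x)\le F(x)+C\|x-w\|^2\le f(y^\circ)+C\|y^\circ-w\|^2+\varepsilon.\qquad\square$$

*Proof of Corollary 3.5.* Let $y$ be an optimal solution supported on linearly independent columns.

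For the first claim take $w=0$ and use
$$\rho^2\|y\|^2\le\|P_b^\perp Ay\|^2=\|P_b^\perp(Ay-b)\|^2\le\mathrm{OPT}.$$
This step is due to Anonymous (2027).

For the second claim take $w=A^\dagger b$. Then $\mathrm{OPT}\ge\|A(y-w)\|^2\ge\sigma^2\|y-w\|^2$, and the factor is $1+C/\sigma^2=p\beta/\sigma^2$.

For the third claim, the optimal gain is $O=\|Ay\|^2=\langle b,Ay\rangle\ge\gamma\|y\|^2$. Take $w=0$ and compare with $ty$. The gain of $\hat x$ is at least
$$\big(2t-t^2(1+2p/\gamma)\big)O-\varepsilon.$$
Now set $t=\gamma/(\gamma+2p)$.

Finally, refit by least squares on the returned support. The optimal loss and gain on any support are rationals of polynomial bit length. An exponentially small $\varepsilon$ therefore turns the additive error into a relative one, including when $\mathrm{OPT}=0$. $\square$

### A.3 Sampled exchanges

**Lemma A.2.** *Let $\mathcal F$ be $p$-extendible, let $S,T\in\mathcal F$, and let $c\ge0$ be weights on $S$. For each $h\in T\setminus S$, let $\theta_h\ge0$ be such that $\{q\in S:c_q>s\}+h\notin\mathcal F$ whenever $0\le s<\theta_h$. Then*
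$$\sum_{h\in T\setminus S}\theta_h\le p\,c(S\setminus T).$$

*Proof.* Fix $s$ and let $I=\{q\in S:c_q>s\}$. Insert the elements of $I\setminus T$ into $T$ one at a time. By extendibility, each insertion requires removing at most $p$ elements, none of them in $I$. The resulting feasible set contains $I$, so it omits every $h$ with $\theta_h>s$. There are thus at most $p|I\setminus T|$ such elements. Integrate over $s\ge0$. $\square$

*Proof of Theorem 3.6.* Fix a feasible $y$ with support $T$, and put $B=f(y)+98p^5\|y-w\|^2$. At a state $(S,x)$, let $H=T\setminus S$ and $Q=S\setminus T$. Let $\Gamma_h$ be the decrease in $\Psi$ if $h$ is drawn, and let $\Gamma=\sum_h\Gamma_h$.

*One round.* Extendibility with $I=S\setminus Z_h$ gives a subset of $Z_h$ of size at most $p$ whose removal admits $h$. The greedy set is maximal in $S+h$, so this subset is all of $Z_h$. Hence $|Z_h|\le p$.

Every $(p+1)$-sparse $v$ satisfies $\|Av\|^2\le\lambda\|v\|^2$, and therefore
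$$\Phi(x+v)\le\Phi(x)-2\langle g,v\rangle+2\lambda\|v\|^2.$$
Refreshing $Z$ thus decreases $\Psi$ by at least $\|g_Z\|^2/(2\lambda)$. In particular $\Gamma_h\ge0$ for all $h$, and $\Gamma_h\ge g_h^2/(2\lambda)$ for $h\in S$.

For $h\notin S$, put $\phi_h=g_h^2/(2\lambda)+\mu w_h^2$. The exchange decreases $\Psi$ by at least
$$\phi_h-\sum_{q\in Z_h}\big(2g_qx_q+2\lambda x_q^2+\mu w_q^2\big)\ge\phi_h-c(Z_h)-\|g_{Z_h}\|^2/\lambda.$$
Adding twice the bound for the refresh gives $3\Gamma_h\ge\phi_h-c(Z_h)$.

Let $\theta_h$ be the largest priority in $Z_h$, or zero if $Z_h$ is empty. By the greedy rule, these numbers satisfy the hypothesis of Lemma A.2. Since $c(Z_h)\le p\theta_h$,
$$\phi(H)\le3\sum_{h\in H}\Gamma_h+p^2c(Q).\tag{4}$$

*Comparison with $y$.* Strong convexity gives
$$\Phi(x)-\Phi(y)\le\sum_i\big[2g_i(y_i-x_i)-\lambda(y_i-x_i)^2\big].$$
Let $\tau=1/(6p^2)$, so that $4\lambda/\tau=\tau\mu/2$. The summands vanish outside $S\cup T$, and the others are bounded as follows.

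- For $i\in S\cap T$, the summand is at most $g_i^2/\lambda\le2\Gamma_i$.
- For $i\in Q$, it is at most $2g_i^2/\lambda-\lambda x_i^2/2\le4\Gamma_i-\lambda x_i^2/2$.
- For $i\in H$, it is at most
$$\frac{\tau g_i^2}{2\lambda}+\frac{2\lambda y_i^2}{\tau}\le\tau\phi_i-\frac{\tau\mu}2w_i^2+\frac{\tau\mu}2(y_i-w_i)^2.$$

Apply (4), noting that $\tau p^2c(Q)=\lambda\|x_Q\|^2/2+\mu\|w_Q\|^2/6$. The terms in $x_Q$ cancel, leaving
$$\Phi(x)+\frac{\tau\mu}2\|w_H\|^2\le\Phi(y)+4\Gamma+\frac\mu6\|w_Q\|^2+\frac{\tau\mu}2\|(y-w)_H\|^2.$$
Add $(\tau\mu/2)\|w_{\overline{S\cup T}}\|^2$ to both sides. The left side is then at least both $f(x)$ and $\tau\Psi/2$. The right side is at most $B+4\Gamma$, because $y$ vanishes outside $T$, $\tau/2\le1/6$, and $\lambda+\mu/6\le98p^5$. The expected decrease in one round therefore satisfies
$$\frac\Gamma d\ge\frac1{4d}\Big(\max\Big\{f(x),\frac{\Psi}{12p^2}\Big\}-B\Big).\tag{5}$$

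*Convergence.* Apply Lemma A.2 to the initial greedy set, with weights $w_q^2$ and $\theta_h=w_h^2$. It gives
$$\|x_0-w\|^2\le p\|w_{\bar T}\|^2\le p\|y-w\|^2.$$
Hence $\|x_0-y\|^2\le4p\|y-w\|^2$. Since $x_0-y$ is $2k$-sparse, $f(x_0)\le2f(y)+16kp\|y-w\|^2$. Together these bounds yield $\Psi_0\le7kpB$.

By (5),
$$\mathbb E\Psi_t\le12p^2B+\Big(1-\frac1{48p^2d}\Big)^t\Psi_0.$$
After $t_1=\lceil48p^2d\ln(2k)\rceil$ rounds, this is at most $16p^2B$. Sum (5) over the next $t_2=\lceil64p^2d/\varepsilon\rceil$ rounds and use $\Psi\ge0$:
$$\sum_{t=t_1}^{t_1+t_2-1}\big(\mathbb Ef(x_t)-B\big)\le64p^2dB.$$
The best iterate thus has expected loss at most $(1+\varepsilon)B$. The best $h$ gains at least $\Gamma/d$, which proves the deterministic claim. The argument is unchanged if $k$ is replaced by any upper bound, such as $d$.

*Running time.* Maintain the residual $b-Ax$ and a search tree of $S$ ordered by priority. Each successive element of $Z_h$ is found by binary search. A round thus makes $O(p\log(2k))$ queries, and it touches at most $p+1$ columns. The best iterate is recovered from a log of the updates. Each update divides only by $2\lambda$, so bit lengths stay polynomial. $\square$

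### A.4 The upper bound in Theorem 3.8

Conditioning on the support of $X$ and applying Jensen's inequality gives
$$V_G(x)+\|x\|_G^2=\inf\sum_{T\in\mathcal H}\frac{\|v^T\|_G^2}{q_T}.\tag{6}$$
Here $q$ is a probability vector, $v^T$ is supported on $T$, and $\sum_Tv^T=x$. Conversely, any such $(q,v)$ defines a distribution that takes the value $v^T/q_T$ with probability $q_T$.

So (6) is a finite convex function of $x$, and $V_G$ is continuous. For fixed $\mathcal H$, (6) is a convex program of constant dimension. A rational solution within $\varepsilon$ of optimal can be found in polynomial time.

The function $R(x)=f(x)+\sigma^2\sum_BV_I(x_B)$, summed over blocks $B$, is convex and equals $f$ on feasible vectors. Minimize it over a ball containing $\{\|x\|\le2\|b\|/\sigma\}$, which contains every optimal solution. This gives $R(x)\le\mathrm{OPT}+\varepsilon$.

Round the blocks independently, using for block $B$ a near-optimal distribution for $G_B=A_B^\top A_B$. Cross terms vanish, so
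$$\mathbb Ef(X)\le f(x)+\sum_BV_{G_B}(x_B)+\varepsilon\le\alpha_\sigma(\mathcal H)R(x)+\varepsilon.$$
Fix the blocks one at a time by conditional expectations, and remove the additive error as in Corollary 3.5. $\square$

## B Hardness of Approximation

### B.1 Label Cover gap

An instance of Label Cover is a bipartite graph without isolated vertices, with a map $\pi_e:[q]\to[q]$ on each edge $e\in E$. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. For every $\delta>0$ there is a $q$ for which it is NP-hard to distinguish the following cases (Arora et al., 1998; Raz, 1998).

- **YES:** some labeling satisfies every edge.
- **NO:** every labeling satisfies at most a $\delta$ fraction of the edges.

We describe regression instances by their loss. Any nonnegative rational quadratic polynomial can be written as $\|Ax-b\|^2$ with rational $A,b$ in polynomial time. Indeed, symmetric elimination writes it as a nonnegative rational combination of squares of affine forms. Each coefficient $r/s=rs/s^2$ is a short sum of rational squares, by the binary expansion of $rs$.

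### B.2 The lower bound in Theorem 3.8

**Constants.** Fix $1\le\alpha<\alpha_\sigma(\mathcal H)$. There are an admissible $G$ and a random feasible $Y$ with mean $\bar x$ such that
$$\kappa:=V_G(\bar x)>\alpha\sigma^2\nu,\qquad\text{where }\nu:=\mathbb E\|Y-\bar x\|^2.$$
The function $V_G(x)$ is continuous in $x$, and it is monotone and homogeneous in $G\succ0$. The strict inequality therefore survives small perturbations. We may thus assume that $Y$ is uniform on a finite multiset $\Omega$ of rational feasible vectors, that $G_0=G-\sigma^2I\succeq0$ is rational, and that $G_{ii}<1$ for all $i$.

Choose $\varepsilon>0$ with $\kappa-2\varepsilon>\alpha(\sigma^2\nu+\varepsilon)$. Since $V_G$ is continuous and nonnegative, every sufficiently large integer $D$ satisfies
$$V_G(\bar x+\phi)\ge\kappa-\varepsilon-D\|\phi\|^2\qquad\text{for all }\phi.\tag{7}$$
Fix such a $D$ and a rational $\eta>0$ with $4\eta^2\le\varepsilon$. Put $R=\kappa/(2\sigma^2\eta^2)$, and choose $\delta$ with $2D\nu R^2\delta\le\varepsilon$. This determines $q$. A large integer $M$ is chosen last.

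Let $K$ be a minimal set outside $\mathcal H$, and let $a,a'\in K$ be distinct. The vectors $y^0=\mathbf 1_{K\setminus\{a\}}$ and $y^1=\mathbf 1_{K\setminus\{a'\}}$ are feasible.

**Construction.** Each block $X\in\mathbb R^m$ is constrained by $\mathcal H$. The blocks form two kinds of groups, and $\operatorname{avg}$ denotes an average within a group.

For each vertex $u$ and label $l$, create a *label group* of $\deg(u)|\Omega|^qM$ blocks. Define
$$\xi_{u,l}=\frac{\operatorname{avg}X_a}{\eta},\qquad \Lambda_u=\sigma^2\sum_{l}\operatorname{avg}\|X-\eta y^0\|^2.$$

For each edge $e=(u,v)$ and each $\omega\in\Omega^q$, create a *test group* of $M$ blocks. Let $\bar X$ be their average, and put
$$\phi=\bar X-\bar x,\qquad\psi=\sum_l\xi_{u,l}(\omega_{\pi_e(l)}-\bar x),\qquad\psi'=\sum_l\xi_{v,l}(\omega_l-\bar x).$$
The cost of this group is
$$T_{e,\omega}=\operatorname{avg}\big[\sigma^2\|X-\bar x\|^2+\|X-\bar X\|_{G_0}^2\big]+D\|\phi-\psi\|^2+D\|\phi-\psi'\|^2.$$

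With $N=M|E||\Omega|^q$, the loss is
$$f=N\cdot\mathbb E_{e=(u,v),\,\omega}\big[T_{e,\omega}+\Lambda_u+\Lambda_v\big],$$
where $e$ and $\omega$ are uniform.

**The design is admissible.** The quadratic part of $f$ is $\sigma^2I$ plus a positive semidefinite form, so $\sigma_{\min}(A)\ge\sigma$. The squared column norms are the diagonal entries of this quadratic part.

For coordinate $i$ of a test block, the entry is at most $G_{ii}+2D/M$. For a coordinate of a label block, it is at most $\sigma^2+D\nu/(\eta^2M)$. Both are below one for a sufficiently large constant $M$. The instance has polynomial size.

**YES case.** Let $\ell$ satisfy every edge. Set the blocks of label group $(u,l)$ to $\eta y^1$ if $l=\ell(u)$, and to $\eta y^0$ otherwise. Then $\xi_u=e_{\ell(u)}$ and $\Lambda_u=2\sigma^2\eta^2$.

Set all blocks of test group $(e,\omega)$ to $\omega_{\ell(v)}$. Then $\phi=\psi=\psi'$ and $\mathbb E_\omega T_{e,\omega}=\sigma^2\nu$. Hence
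$$\mathrm{OPT}\le N(\sigma^2\nu+\varepsilon).$$

**NO case.** Consider any feasible solution. If a block has $X_a\ne0$, then it vanishes somewhere on $K\setminus\{a\}$, so $\|X-\eta y^0\|^2\ge X_a^2+\eta^2$. Every block therefore satisfies $\|X-\eta y^0\|^2\ge2\eta|X_a|$, and
$$\Lambda_u\ge2\sigma^2\eta^2\|\xi_u\|_1.\tag{8}$$
Call a vertex *light* if $\|\xi_u\|_1\le R$, and call an edge light if both endpoints are. By (8), every other edge has $\Lambda_u+\Lambda_v\ge\kappa$.

A uniformly random block of a test group is a random feasible vector with mean $\bar X$. The averaged term of $T_{e,\omega}$ is thus at least $\operatorname{avg}\|X-\bar X\|_G^2\ge V_G(\bar X)$. Also,
$$\|\phi-\psi\|^2+\|\phi-\psi'\|^2-\|\phi\|^2=\|\phi-\psi-\psi'\|^2-2\langle\psi,\psi'\rangle.$$
With (7), this gives $T_{e,\omega}\ge\kappa-\varepsilon-2D\langle\psi,\psi'\rangle$. The $\omega_l$ are independent with mean $\bar x$, so
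$$\mathbb E_\omega\langle\psi,\psi'\rangle=\nu s_e,\qquad\text{where }s_e=\sum_l\xi_{u,l}\,\xi_{v,\pi_e(l)}.$$

Label the vertices independently, giving a light vertex $u$ the label $l$ with probability at least $|\xi_{u,l}|/R$. A light edge is then satisfied with probability at least $|s_e|/R^2$. Hence $\mathbb E_e[\mathbf 1\{e\text{ light}\}\,|s_e|]\le R^2\delta$, and
$$\mathrm{OPT}\ge N(\kappa-\varepsilon-2D\nu R^2\delta)\ge N(\kappa-2\varepsilon).$$
The bounds in the two cases differ by a factor greater than $\alpha$. $\square$

### B.3 Two-group minors and the dichotomy

*Proof of (2).* Let the minor have contracted set $J$ and groups $W_1,W_2$ of sizes $s,t$. For $\tau>0$, let $Y$ be uniform on the two feasible vectors
$$\tau\mathbf 1_J+\mathbf 1_{W_1}/\sqrt s,\qquad\tau\mathbf 1_J+\mathbf 1_{W_2}/\sqrt t.$$
Its mean $\bar x$ is infeasible, and $V_I(\bar x)\le1/2$. Put $c=\mathbf 1_{W_1}-\mathbf 1_{W_2}$ and $G=\sigma^2I+(1-\sigma^2)cc^\top$. It suffices to show that
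$$V_G(\bar x)\ge\sigma^2/2+(1-\sigma^2)\sqrt{st}-O(1/\tau)\qquad\text{as }\tau\to\infty.\tag{9}$$

Let $X$ be a random feasible vector with mean $\bar x$. We may assume $\mathbb E\|X-\bar x\|_G^2\le\sqrt{st}$, since otherwise it meets the bound. By Chebyshev's inequality, the event $\mathcal E=\{J\subseteq\operatorname{supp}X\}$ has probability $1-O(\tau^{-2})$.

Let $Z_1=X(W_1)/\sqrt s$ and $Z_2=X(W_2)/\sqrt t$. By Cauchy–Schwarz, both have conditional mean $1/2+O(1/\tau)$ given $\mathcal E$. On $\mathcal E$ we have $Z_1Z_2=0$, so their conditional covariance is $\chi=-1/4+O(1/\tau)$. Conditionally on $\mathcal E$,
$$\operatorname{Var}Z_1+\operatorname{Var}Z_2\ge-2\chi,\qquad\operatorname{Var}(\sqrt sZ_1-\sqrt tZ_2)\ge-4\sqrt{st}\,\chi.$$
These inequalities hold because $Z_1+Z_2$ and $\sqrt sZ_1+\sqrt tZ_2$ have nonnegative variance.

Finally, $\|X-\bar x\|^2\ge(Z_1-\frac12)^2+(Z_2-\frac12)^2$ and $c^\top X=\sqrt sZ_1-\sqrt tZ_2$. Taking expectations on $\mathcal E$ gives (9). $\square$

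*Proof of Corollary 3.9.* For Part 1, split the edges of the complete bipartite graph $K_{p,p}$ into $p$ perfect matchings. Each matching defines a partition matroid that permits at most one endpoint of each of its edges. The intersection of these matroids is $\mathcal K_{p,p}$, and direct sums preserve this representation.

A bound $C_0f(y)+C\|y-w\|^2$, applied with $w=A^\dagger b$, gives the factor $C_0+C/\sigma^2$. If $C<2p$ and $\sigma$ is small enough, this is below $1+2p(\sigma^{-2}-1)$. Achieving it is NP-hard by Theorem 3.8.

For Part 2, bounded extendibility $p$ gives the factor $O(p^5/\sigma^2)$, by Theorem 3.6 with $w=A^\dagger b$.

Conversely, suppose $\mathcal H$ has extendibility exactly $p\ge1$. Then there are $I,S,h$ as in the definition for which a smallest admissible $Z$ has size $p$. Put $J=S\setminus Z$. The sets $J+h$ and $J\cup Z$ are feasible. By minimality, $J\cup\{h,z\}$ is infeasible for each $z\in Z$. So $\mathcal H$ has a $\mathcal K_{1,p}$ minor, and
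$$\alpha_\sigma(\mathcal H)\ge1+2\sqrt p\,(\sigma^{-2}-1).\tag{10}$$
If $p$ is unbounded over the class, Theorem 3.8 rules out every constant factor.

For Part 3, every $\mathcal H\ne2^{[m]}$ has $p\ge1$, and every non-matroid has $p\ge2$. Thus (10) gives the lower bound, strictly for non-matroids.

Now let $\mathcal H$ be a matroid. For any random feasible $Y$ with mean $x$, convexity gives $N_{\mathcal H}(x)\le\mathbb E\|Y\|^2$. Hence $\Delta_{\mathcal H}(x)\le V_I(x)$. Lemma 3.3 with $A=G^{1/2}$ then gives $V_G(x)\le(2-\sigma^2)V_I(x)$, which is the matching upper bound. $\square$

### B.4 Response-orthogonal regularity and gain

*Proof of Theorem 3.10.* Take $\mathcal H=\mathcal K_{s,t}$. Use $Y$ and $G$ from B.3 with $J=\emptyset$, perturbed slightly as in B.2. Up to this perturbation,
$$\mathbb E\|Y\|^2=1,\qquad\|\bar x\|^2=\tfrac12,\qquad V_G(\bar x)\ge\sigma^2/2+(1-\sigma^2)\sqrt{st}.$$
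Modify the construction in two places.

- In $T_{e,\omega}$, replace $\sigma^2\|X-\bar x\|^2$ by $\sigma^2\|X\|^2$. The averaged term is now at least $V_G(\bar X)+\sigma^2\|\bar X\|^2$. Use this continuous nonnegative function in (7), with $\kappa=V_G(\bar x)+\sigma^2\|\bar x\|^2$.
- Give each vertex $u$ a single label group of $\deg(u)|\Omega|^qM$ blocks, each a $1$-sparse vector in $\mathbb R^q$. Put $\xi_u=\operatorname{avg}X/\eta$ and $\Lambda_u=\sigma^2\operatorname{avg}\|X\|^2$. Since $\|X\|=\|X\|_1$, inequality (8) becomes $\Lambda_u\ge\sigma^2\eta^2\|\xi_u\|_1^2$. Accordingly take $R=\sqrt\kappa/(\sigma\eta)$.

The column bounds and the NO analysis are otherwise unchanged. They give $\mathrm{OPT}\ge v_0:=N(\kappa-2\varepsilon)$ in the NO case. In the YES case, set the label blocks of $u$ to $\eta e_{\ell(u)}$ and the test blocks as before. This gives $\mathrm{OPT}\le v_1:=N(\sigma^2\mathbb E\|Y\|^2+\varepsilon)$. The ratio $v_0/v_1$ can be made to exceed any number below
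$$\frac{\sigma^2+(1-\sigma^2)\sqrt{st}}{\sigma^2}=\alpha.$$

Now $f(x)\ge\sigma^2\|x\|^2$ for all $x$. By scaling and continuity, $\|Ax-\theta b\|^2\ge\sigma^2\|x\|^2$ for every real $\theta$. Hence $\sigma_{\min}(P_b^\perp A)\ge\sigma$, so $\rho\ge\sigma$. This proves the first claim.

For the second claim, note that $\|b\|^2=f(0)\ge2DN\|\bar x\|^2$. Choose $D$ large enough that $v_1\le\varepsilon^2\|b\|^2$. Let
$$A'=P_b^\perp A,\qquad\theta(x)=\langle b,Ax\rangle/\|b\|^2.$$
The design $A'$ has columns of norm at most one and $\sigma_{\min}(A')\ge\sigma$. In particular, there is a rational $b'$ with $A'^\top b'=A^\top b/\|b\|^2$. The gain of $x$ in the instance $(A',b')$ is
$$2\theta(x)-\|A'x\|^2,\qquad\text{where }A'x=Ax-\theta(x)b.$$

In the NO case, scaling preserves feasibility, so every feasible $x$ has $\|A'x\|^2\ge v_0\theta(x)^2$. Every gain is therefore at most $1/v_0$.

In the YES case, the solution $y$ above has $\|A'y\|^2\le f(y)\le v_1$ and $\theta(y)\ge1-\varepsilon$. The vector $(1-\varepsilon)y/v_1$ then has gain at least $(1-\varepsilon)^2/v_1$.

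For sufficiently small $\varepsilon$ and perturbation, any fixed gain fraction above $1/\alpha$ distinguishes the two cases. $\square$
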